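# The Memory Cost of Reconstruction from Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point of $\mathbb R^d$ is accessed through linear queries, each answered with adversarial error at most $\delta$. Filmus, Moran and Nesterova showed that the limiting error is $\sqrt{2d/(d+1)}\,\delta$ for a reconstructor that outputs a point, and $\delta$ for one that outputs a rule for predicting queries. Their rule stores every answer. We ask what is possible with bounded memory.

The answer is given by line packings. Let $\mu_d(m)$ be the least coherence of $m$ unit vectors in $\mathbb R^d$. Fewer than $m$ bits force error at least $\sqrt{2/(1+\mu_d(m))}\,\delta$, and $O(md^2\log^2(1/\varepsilon))$ bits come within $\varepsilon\delta$ of this value. In particular, as $d\to\infty$, every memory budget from $O(d\log d)$ to $2^{o(d)}$ gives error $(\sqrt2+o(1))\delta$.

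This loss disappears when the number of queries $T$ is superpolynomial but subexponential. There the optimal error is $(1+o(1))\sqrt{d/(2\ln T)}\,\delta$, and polynomial memory attains it up to a factor $1+\varepsilon$. A memory–query tradeoff shows that this requires adaptive queries.

## 1 Introduction

This paper is about the following question:

> *How much must one remember in order to reconstruct a point from noisy linear measurements?*

We ask it for the *linear reconstruction game* of Filmus, Moran and Nesterova (2026). There is a secret $x^*\in\mathbb R^d$ and a noise level $\delta>0$, and each round has two steps:

1. The reconstructor names a unit vector $v$.
2. The adversary answers with any number $r$ within $\delta$ of $\langle v,x^*\rangle$.

A *proper* reconstructor ends by outputting a point $\hat x$, and its error is $\|\hat x-x^*\|$. An *improper* one outputs a rule $\hat G:S^{d-1}\to\mathbb R$, and its error is $\sup_v|\hat G(v)-\langle v,x^*\rangle|$. Proper reconstructors are the special case of linear rules.

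Filmus et al. proved that the optimal proper error tends to $\sqrt{2d/(d+1)}\,\delta$, a constant that comes from Jung's theorem, while the optimal improper error tends to $\delta$. They point out that their improper reconstructor keeps the whole transcript, whose length is exponential in $d$. Their proper reconstructor also works with the set of points consistent with all past answers.

It is not clear that either one can afford to forget. The adversary may answer a repeated query differently, so a discarded constraint cannot be recovered by asking again.

> **Main Question.** What worst-case error can be guaranteed by a reconstructor that carries only $M$ bits from one round to the next?

## 2 Main results

We measure errors in units of $\delta$ and take $d\ge2$. Finite memory is useless for an unbounded secret, so we assume $\|x^*\|\le\sqrt d\,\delta$. Up to translation, this is known after the $d$ coordinate queries.

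Let $\mathrm{OPT}_d(T,M)$ and $\mathrm{OPT}^{\rm imp}_d(T,M)$ be the optimal proper and improper errors with $T$ queries and $M$ bits. Reconstructors are deterministic, and computation within a round is unrestricted; Section 4 has the formal model. The letter $C$ denotes a sufficiently large absolute constant.

For $m\ge2$ define
$$
\mu_d(m):=\min_{u_1,\dots,u_m\in S^{d-1}}\ \max_{i\ne j}|\langle u_i,u_j\rangle|,
\qquad
\kappa_d(m):=\sqrt{\frac{2}{1+\mu_d(m)}} .
$$
Finding $\mu_d(m)$ is the classical problem of packing $m$ lines through the origin. Our first theorem says that it is equivalent to the memory problem, up to a polynomial factor in the number of bits.

> **Main Theorem 1 (Optimal error with bounded memory).** Let $m\ge2$ and $0<\varepsilon\le\frac12$.
>
> 1. If $M\ge Cmd^2\log^2(1/\varepsilon)$ and $T\ge(C/\varepsilon)^{2d}$, then $\mathrm{OPT}^{\rm imp}_d(T,M)\le\kappa_d(m)+\varepsilon$. Nonadaptive queries suffice.
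> 2. If $M<m$, then $\mathrm{OPT}^{\rm imp}_d(T,M)\ge\kappa_d(m)$ for every $T$.

Both limits of Filmus et al. lie on this scale:
$$
\kappa_d(d)=\sqrt2,\qquad \kappa_d(d+1)=\sqrt{\frac{2d}{d+1}},\qquad \lim_{m\to\infty}\kappa_d(m)=1 .
$$
The middle value follows from the regular simplex and the bound $\mu_d(m)^2\ge\frac{m-d}{d(m-1)}$ of Welch (1974).

To compare memory with queries, fix a target error $1/\cos\alpha$ with $0<\alpha<\pi/4$.

- The number of queries required is a *covering* number of the sphere. It equals $(\sin\alpha)^{-d+o(d)}$, by the covering strategy of Filmus et al., the coverings of Böröczky and Wintsche (2003), and Lemma 8 below.
- The number of bits required is, in the sense of Main Theorem 1, a *packing* number: the largest number of lines with pairwise angles at least $2\alpha$.

For $\alpha\le\pi/6$ and large $d$, this packing number is at most $2^{-0.59d}(\sin\alpha)^{-d}$ (Kabatiansky and Levenshtein, 1978). The memory can therefore be exponentially smaller than the shortest possible transcript. It is still exponential in $d$, so with unlimited queries a small memory costs a factor $\sqrt2$ in the error.

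Our second theorem shows that with subexponentially many queries there is no such cost.

> **Main Theorem 2 (Subexponential query budgets).** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, whenever $d^{C_\varepsilon}\le T\le e^{d/C_\varepsilon}$ and $M\ge d^{C_\varepsilon}$,
> $$
> (1-\varepsilon)\sqrt{\frac{d}{2\ln T}}\ \le\ \mathrm{OPT}^{\rm imp}_d(T,\infty)\ \le\ \mathrm{OPT}_d(T,M)\ \le\ (1+\varepsilon)\sqrt{\frac{d}{2\ln T}} .
> $$

For example, with $e^{\sqrt d}$ queries, a proper reconstructor with polynomial memory is within one percent of the best improper reconstructor with perfect recall. The algorithm is adaptive, and our third theorem shows that it has to be.

> **Main Theorem 3 (Nonadaptive tradeoff).** Let $d\ge3$, and let $0<\alpha<\pi/2$ satisfy $1/\cos\alpha\le\sqrt d$. Every nonadaptive reconstructor with error less than $1/\cos\alpha$ satisfies
> $$2d\,(M+1)\,T>(\sin\alpha)^{-2(d-3)} .$$
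> In particular, every nonadaptive reconstructor has error at least $\sqrt{(d-3)/\ln(2d(M+1)T)}$.

For superpolynomial $T$ in the range of Main Theorem 2, a nonadaptive reconstructor with $T^{o(1)}$ bits thus loses a factor $\sqrt2-o(1)$. For fixed $\alpha$, a nonadaptive reconstructor that uses the optimal $(\sin\alpha)^{-d+o(d)}$ queries needs $(\sin\alpha)^{-d+o(d)}$ bits. So a single pass over an optimal covering does have to store essentially its whole history, and the savings in Main Theorem 1 depend on asking more.

For large query budgets, the dependence on the dimension is as follows.

**Corollary 4 (Dimension-dependent memory budgets).** *Let $d\to\infty$ and $T=2^{\omega(d)}$.*

1. *If $Cd\log d\le M\le2^{o(d)}$, then $\mathrm{OPT}^{\rm imp}_d(T,M)$ and $\mathrm{OPT}_d(T,M)$ both tend to $\sqrt2$.*
2. *If $M=2^{\omega(d)}$, then $\mathrm{OPT}^{\rm imp}_d(T,M)\to1$.*

*Moreover, $\mathrm{OPT}^{\rm imp}_d(\infty,d^k)=\sqrt2-\Theta_k(d^{-1/2})$ for every fixed integer $k\ge4$.*

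**Proper reconstructors.** Section 6 shows that the proper limit is cheap to approach: $\mathrm{poly}(d,\log(1/\varepsilon))$ bits come within $\varepsilon$ of it. By Main Theorem 1, coming within $\varepsilon$ of the improper limit takes $\Omega_d(\varepsilon^{-(d-1)/2})$ bits.

**Comparison with prior work.** We know of no earlier memory bounds for this game. We take from Filmus et al. the midpoint adversary, the all-zero adversary, and the use of a net of directions. For subexponential $T$ they prove a lower bound of order $\sqrt{d/\ln T}$, an order familiar from polytopal approximation of the ball (Bárány and Füredi, 1988). Main Theorem 2 attains the sharp constant with polynomial memory.

Our memory model is the one used in convex optimization and feasibility (Marsden et al., 2022; Yu and Blanchard, 2026). In those problems small memory costs extra queries. Here it changes the limiting error.

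The closest geometric work is that of Arman, Bondarenko, Prymak and Radchenko (2025) on universal covers. Their Lemma 7 uses random codes to show that many sets of small volume are needed to contain all sets of a given diameter. With the isodiametric inequality, it already implies an exponential lower bound on memory for any fixed error below $\sqrt2$. Main Theorem 1 identifies optimal codes as the right quantity and supplies the matching algorithm. The deletion argument in Main Theorem 3 is of the kind they use.

The selection rule in Lemma 11 is that of the container method of Kleitman and Winston (1982). Its analysis is akin to bounding the number of maximal independent sets through induced matchings (Balas and Yu, 1989). Entropy bounds from shattering (Alon et al., 2021; Aiyer et al., 2026) have a similar form, but they count possible outputs and do not bound the memory used during the interaction.

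**Organization.** Section 3 explains the ideas, Section 4 sets up the model, and Section 5 proves the main theorems. Section 6 treats proper reconstruction, and Section 7 lists open problems. Two probabilistic estimates are proved in the appendices.

## 3 Technical Overview

Rescaling lets us take $\delta=1$ from now on.

### 3.1 Line packings: Main Theorem 1

*Upper bound.* One sweep over a net of directions *tests* a point $y$ with almost no memory. It certifies either that the secret is not very close to $y$, or that the secret is within about $2$ of $y$.

Call a pair of candidate points *long* if their distance exceeds $2\kappa_d(m)$. The goal is to eliminate all long pairs. Among any $m$ long pairs, two are so nearly parallel that an endpoint of one is more than $2$ away from an endpoint of the other. Hence some point $y$ is far from an endpoint of a $\frac1{2m}$ fraction of all long pairs.

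We test this $y$. The first outcome removes only $y$, and is recorded by advancing a counter. The second removes a $\frac1{2m}$ fraction of the long pairs, so it is rare enough to be stored explicitly.

*Lower bound.* Take an optimal packing $u_1,\dots,u_m$. For every choice of signs, the set $\{\pm\kappa_d(m)u_i\}$ with one point on each line has diameter at most $2$. The adversary can keep all of it feasible, and a rule with smaller error reveals all $m$ signs.

These arguments have a purely geometric consequence. By Jung's theorem, every set of diameter $1$ has a translate in $B(0,1/\sqrt2)$, a single set of diameter $\sqrt2$. Call a family of sets a *container family* if every subset of this ball of diameter at most $1$ lies in one of its members.

**Theorem 5 (Container Jung theorem).** *Let $m\ge2$ and $0<\varepsilon\le\frac12$. There is a container family of $2^{O(md^2\log^2(1/\varepsilon))}$ sets of diameter at most $\kappa_d(m)+\varepsilon$. Every container family whose members have diameter less than $\kappa_d(m)$ has at least $2^m$ members.*

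### 3.2 Few queries: Main Theorem 2

We want to rule out every candidate far from the current center. A query rules out one of two opposite caps, but the adversary chooses which, and we cannot store all of its choices.

We use a recursion that reuses space, as in Savitch (1970). A *duel* between two sets of candidates ends when one of them is ruled out entirely. To run it, we pull a small fraction of each set in opposite directions along a Gaussian vector, and run a duel between these subsets. We delete the loser and repeat. When the duel ends, its whole history is replaced by one bit.

The two sets move apart at each level, and at the last level one query decides between them. The losses per level must be small for the constant to be sharp, although the adversary controls which subsets survive. Lemma 13 ensures this. A set either has a large part that one query removes, or it is pulled by a typical Gaussian vector almost as well as the whole sphere is.

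### 3.3 Nonadaptive queries: Main Theorem 3

If the queries are fixed, the sign argument needs width at most $2$ only in those $T$ directions. Two random points violate this in a given direction with probability roughly the *square* of the measure of a cap. This gives the exponent $2(d-3)$.

## 4 Model and Definitions

**Definition 6 (Bounded-memory reconstructor).** Let $M\ge0$ be an integer. A reconstructor with $M$ bits has at most $2^M$ states, one of them initial. A nonterminal state specifies a unit query and a map from answers to states. A terminal state specifies an output.

The reconstructor uses $T$ queries if it halts within $T$ rounds for every secret in $B(0,\sqrt d)$ and all valid answers. Its error is the supremum over the same secrets and answers. It is *nonadaptive* if its $t$-th query, when made, depends only on $t$. The value $\infty$ for $T$ or $M$ removes that restriction.

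The reconstructor has no free clock, so all counters are charged to its memory. We use repeatedly that a ball or sphere of radius $R$ contains a $\zeta$-net of at most $(3R/\zeta)^d$ points, for $0<\zeta\le R$. All nets and tie-breaking rules are fixed in advance.

For a nonempty set $K\subseteq B(0,\sqrt d)$, the *midpoint adversary* answers $v$ with the midpoint of the range of $\langle v,\cdot\rangle$ on $K$. If this range has length at most $2$ for each query, the answers are valid for every secret in $K$ at once.

**Lemma 7 (Free signs).** *Let $z_1,\dots,z_m$ have norm $\rho\in(0,\sqrt d]$. Suppose that $|\langle v,z_i\rangle|+|\langle v,z_j\rangle|\le2$ for all $i\ne j$ and every $v$ that the reconstructor can query. If $M<m$, its error is at least $\rho$.*

*Proof.* For $\sigma\in\{\pm1\}^m$, the midpoint adversary for $K_\sigma=\{\sigma_1z_1,\dots,\sigma_mz_m\}$ is valid. There are fewer than $2^m$ states, so two different sign vectors lead to the same rule $\hat G$. Say they differ at $i$. Then $\hat G$ is output both for the secret $z_i$ and for the secret $-z_i$. The number $\hat G(z_i/\rho)$ is at distance at least $\rho$ from one of $\pm\rho$. ∎

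**Lemma 8 (Zero answers).** *Let $0<\alpha<\pi/2$ and $1/\cos\alpha\le\sqrt d$. If $T\sin^{d-1}\alpha<1$, then $\mathrm{OPT}^{\rm imp}_d(T,\infty)\ge1/\cos\alpha$.*

*Proof.* Answer $0$ throughout. By Lemma 16(a) and a union bound, some unit vector $u$ has $|\langle u,v\rangle|\le\cos\alpha$ for all the resulting queries $v$. Both $\pm u/\cos\alpha$ are valid secrets, and $\hat G(u)$ errs by at least $1/\cos\alpha$ on one of them. ∎

## 5 Proofs

### 5.1 Testing a point with small memory

All our algorithms keep a *center* $c$, initially $0$ and afterwards a point of a $\frac1{10\sqrt d}$-net of $B(0,\sqrt d)$. This takes $O(d\log d)$ bits.

An answer $r$ to a query $v$ is an *alarm* if $|r-\langle v,c\rangle|\ge2$. To *recenter* after an alarm, replace $c$ by $c+\operatorname{sign}(r-\langle v,c\rangle)\,v$, project onto the ball, and round to the net. This is a step of the relaxation method (Agmon, 1954).

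**Lemma 9 (Recentering).** *Recentering happens at most $2d$ times. An answer that is not an alarm implies $|\langle v,x^*-c\rangle|<3$.*

*Proof.* The second claim is the triangle inequality. For the first, consider an alarm with positive sign, the other case being symmetric. Then $\langle v,x^*-c\rangle\ge1$, so $\|x^*-c-v\|^2\le\|x^*-c\|^2-1$. Projection does not increase the distance to $x^*$. Rounding increases its square by at most $\frac{4\sqrt d}{10\sqrt d}+\frac1{100d}<\frac12$. So $\|x^*-c\|^2$, initially at most $d$, drops by at least $\frac12$ each time. ∎

Fix $0<\eta\le\frac14$ and a $\sqrt\eta$-net $V$ of $S^{d-1}$. Every unit vector has inner product at least $1-\eta/2$ with some member of $V$, so
$$
\|z\|\le(1+\eta)\max_{v\in V}\langle v,z\rangle\qquad\text{for all }z\in\mathbb R^d. \tag{1}
$$
A *sweep* queries all of $V$ in a fixed order.

As preprocessing, we sweep repeatedly and recenter at each alarm, until a whole sweep has no alarm. This takes at most $2d+1$ sweeps and gives $\|x^*-c\|\le3(1+\eta)<4$. We then freeze $c$.

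Let $X$ be an $\eta$-net of $B(c,4)$ with $n\le(12/\eta)^d$ points. Let $x^\circ\in X$ be a point nearest to $x^*$, and put $D:=2+5\eta$. To *test* $y\in X$, make one sweep and accept if every answer satisfies $|r-\langle v,y\rangle|\le1+\eta$. Preprocessing and testing use $O(d\log(d/\eta))$ bits.

**Lemma 10 (Tests).** *If $y$ is rejected, then $y\ne x^\circ$. If $y$ is accepted, then $\|x^\circ-y\|\le D$.*

*Proof.* Every valid answer is within $1+\eta$ of $\langle v,x^\circ\rangle$, so $x^\circ$ is never rejected. If $y$ is accepted, then $\langle v,x^*-y\rangle\le2+\eta$ for all $v\in V$. By (1), $\|x^\circ-y\|\le(1+\eta)(2+\eta)+\eta\le D$. ∎

Two subsets of $X$ *clash* if a point of one is at distance more than $D$ from a point of the other.

**Lemma 11 (Finding a container).** *Let $m\ge2$, and let $\mathcal W$ be a family of nonempty subsets of $X$ of size at most $k$. Suppose that in every list of $m$ members of $\mathcal W$, repetitions allowed, two entries clash. With at most $n$ tests and $O(mk^2\log^2n)$ further bits, one can find a set $A\subseteq X$ that contains $x^\circ$ and includes no member of $\mathcal W$.*

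*Proof.* Start with $A=X$, and suppose $A$ currently includes $N\ge1$ members of $\mathcal W$.

Each member clashes with itself, as we see by listing it $m$ times. Pick one of the $N$ members, discard all that clash with it, and repeat until none is left. The picked members do not clash with one another, so there are fewer than $m$ of them. One of them therefore clashes with at least $N/m$ members. Hence there is $y\in A$ such that at least $N/(km)$ of the $N$ members have a point outside $B(y,D)$.

Test the first such $y$. On rejection, replace $A$ by $A\setminus\{y\}$. On acceptance, replace it by $A\cap B(y,D)$. By Lemma 10, $x^\circ$ stays in $A$. Each test removes a point, so we reach $N=0$ within $n$ tests.

Initially $N\le n^k$, and each acceptance multiplies $N$ by at most $1-\frac1{km}$. So there are at most $mk^2\ln n+1$ acceptances. We store only the number of tests made and the serial numbers of the accepted ones. These data determine the outcome of every past test. Replaying the procedure from $A=X$ recovers the current $A$ and $y$ without any query. ∎

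### 5.2 Proof of Main Theorem 1

Write $\mu=\mu_d(m)$ and $\kappa=\kappa_d(m)$, so that $2(1+\mu)\kappa^2=4$. We must show that $O(md^2\log^2(1/\varepsilon))$ bits give error $\kappa+\varepsilon$, and that fewer than $m$ bits force error $\kappa$.

**Lemma 12 (Long pairs clash).** *If $\|x_i-y_i\|>\kappa D$ for $i=1,\dots,m$, then $\{x_i,y_i\}$ and $\{x_j,y_j\}$ clash for some $i\ne j$.*

*Proof.* Put $z_i=x_i-y_i$. By the definition of $\mu$, some $i\ne j$ satisfy $|\langle z_i,z_j\rangle|\ge\mu\|z_i\|\|z_j\|$. Exchanging $x_j$ and $y_j$ if necessary, we may take the inner product to be nonnegative. Then
$$
\|(x_i-y_j)+(x_j-y_i)\|^2=\|z_i+z_j\|^2>2(1+\mu)\kappa^2D^2=4D^2 .
$$
So $\|x_i-y_j\|>D$ or $\|x_j-y_i\|>D$. ∎

**Upper bound.** Take $\eta=\varepsilon/5$, and let $\mathcal W$ consist of the pairs in $X$ at distance more than $\kappa D$. By Lemma 12, we can apply Lemma 11 with $k=2$. It returns a set $A\ni x^\circ$ of diameter at most $\kappa D$. Output
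$$
\hat G(v)=\tfrac12\Bigl(\max_{a\in A}\langle v,a\rangle+\min_{a\in A}\langle v,a\rangle\Bigr).
$$
The error is at most $\kappa D/2+\eta\le\kappa+5\eta$, because $\kappa\le\sqrt2$.

The memory is $O(m\log^2n+d\log(d/\eta))=O(md^2\log^2(1/\varepsilon))$. The queries run cyclically through $V$, so they are nonadaptive. Their number is at most $(n+2d+1)|V|\le(C/\varepsilon)^{2d}$.

**Lower bound.** Let $u_1,\dots,u_m$ attain $\mu$, and put $z_i=\kappa u_i$. For every unit $v$ and $i\ne j$,
$$
|\langle v,z_i\rangle|+|\langle v,z_j\rangle|\le\max_\pm\|z_i\pm z_j\|\le\kappa\sqrt{2+2\mu}=2 .
$$
Since $\kappa\le\sqrt2\le\sqrt d$, Lemma 7 applies. ∎

**Proof of Theorem 5.** Scale by $2$, and let $K\subseteq B(0,\sqrt2)$ be nonempty with diameter at most $2$. Run the reconstructor above against the midpoint adversary for $K$. Its output $\hat G$ is accurate for every point of $K$, so
$$
K\subseteq\Bigl\{x:\ \sup_v|\hat G(v)-\langle v,x\rangle|\le\kappa+\varepsilon\Bigr\}.
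$$
This set has diameter at most $2(\kappa+\varepsilon)$, and there is one such set per terminal state. Conversely, the $2^m$ sets $\{\sigma_i\kappa u_i\}_{i\le m}$ have diameter at most $2$, while the union of any two has diameter $2\kappa$. ∎

### 5.3 Proof of Main Theorem 2

We must show that $\sqrt{d/(2\ln T)}$ is, up to a factor $1\pm\varepsilon$, both achievable with polynomial memory and unbeatable with any memory. The middle inequality of the theorem is immediate.

#### 5.3.1 Upper bound

Put $\gamma=\min\{\varepsilon/5,1/20\}$, and define $s,t,p,\rho,\theta$ by
$$
s=\Bigl\lfloor\frac{\gamma\ln T}{4\ln d}\Bigr\rfloor,\qquad
e^{t^2/2}=\frac{T^{1/s}}{d^4}\quad(t>0),\qquad
p=\Pr[\mathcal N(0,1)\ge t],
$$
$$
\rho=(1+4\gamma)\sqrt{\frac d{2\ln T}},\qquad \theta=(1-\gamma)t\rho .
$$
If $C_\varepsilon$ is large, the hypothesis on $T$ gives $1\le s\le d$ and
$$
d^{4/\gamma}\le T^{1/s}\le d^{8/\gamma},\qquad st^2=2\ln T-8s\ln d\ge2(1-\gamma)\ln T. \tag{2}
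$$
It also makes $d$, $t$ and $\rho$ as large as we wish in terms of $\gamma$. For $t\ge2$, the standard Gaussian tail estimate gives
$$
p\ge\frac{e^{-t^2/2}}{4t}. \tag{3}
$$

Call a finite nonempty set *spread* if, for every unit vector $u$, at most a $p$ fraction of its points satisfy $\langle u,x\rangle\ge4$. The next lemma is proved in Appendix A.

**Lemma 13 (Pulling a spread set).** *Suppose $t$ and $\rho$ are large enough in terms of $\gamma$. Let $A$ be spread, with $\|x\|\ge\rho$ for all $x\in A$, and let $g\sim\mathcal N(0,I_d)$. With probability at least $0.98$, at least a $p/2$ fraction of $A$ satisfies $\langle g,x\rangle\ge\theta$.*

The algorithm runs in *attempts*. An alarm ends the current attempt, after which we recenter, erase everything except $c$, and begin again. By Lemma 9 there are at most $2d+1$ attempts.

Within an attempt, translate the secret and the answers so that $c=0$. Let $X$ now be a $\gamma$-net of $B(0,2\sqrt d)$, with $n\le(6\sqrt d/\gamma)^d$ points. Let $x^\circ\in X$ be nearest to $x^*$, and put
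$$
F=\{x\in X:\|x\|\ge\rho\},\qquad \ell=1+\Bigl\lfloor\frac{4\ln n}{p}\Bigr\rfloor .
$$
For $0\le j\le s$, a *level-$j$ duel* is a triple $(w,A,B)$, where $A,B\subseteq F$ are nonempty and
$$
\|w\|^2\le j(1+\gamma)d,\qquad \langle w,x\rangle\ge j\theta\ \text{ on }A,\qquad \langle w,x\rangle\le-j\theta\ \text{ on }B .
$$

**Lemma 14 (Duels).** *Given a level-$j$ duel, one can use at most $\ell^{s-j}$ queries to obtain an alarm or to name one of $A,B$ that does not contain $x^\circ$.*

*Proof.* We use downward induction on $j$, assuming throughout that no alarm occurs.

*Induction base.* For $j=s$, query $v=w/\|w\|$. By (2), every $x\in A$ satisfies
$$
\langle v,x\rangle\ge\theta\sqrt{\frac{s}{(1+\gamma)d}}\ge\frac{(1+4\gamma)(1-\gamma)^{3/2}}{(1+\gamma)^{1/2}}>1+\gamma,
$$
where the last step uses $\gamma\le1/20$. Likewise $\langle v,x\rangle<-1-\gamma$ on $B$. The answer $r$ is within $1+\gamma$ of $\langle v,x^\circ\rangle$. So $r\le0$ rules out $A$, and $r>0$ rules out $B$.

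*Induction step.* For $j<s$, start with $A'=A$ and $B'=B$. While both are nonempty, perform one of the following steps.

1. Suppose one of them is not spread, as witnessed by a unit vector $u$. Query $u$. By Lemma 9, $\langle u,x^\circ\rangle<3+\gamma<4$. Delete from that set all points with $\langle u,x\rangle\ge4$.

2. Suppose both are spread. Choose $g$ with $\langle g,w\rangle\le0$ and $\|g\|^2\le(1+\gamma)d$ such that
$$
A^+=\{x\in A':\langle g,x\rangle\ge\theta\},\qquad B^-=\{x\in B':\langle g,x\rangle\le-\theta\}
$$
contain at least a $p/2$ fraction of $A'$ and of $B'$, respectively. Then $(w+g,A^+,B^-)$ is a level-$(j+1)$ duel. Run it, and delete $A^+$ from $A'$ or $B^-$ from $B'$, according to which is named.

A suitable $g$ exists. By symmetry, Chebyshev's inequality and Lemma 13, a standard Gaussian vector fails one of the requirements with probability at most $\frac12+\frac2{\gamma^2d}+0.04<1$. Both $u$ and $g$ are chosen by fixed rules from $(w,A',B')$.

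The point $x^\circ$ is never deleted. When $A'$ or $B'$ becomes empty, we may therefore name $A$ or $B$ accordingly.

Each step multiplies $|A'||B'|\le n^2$ by at most $1-p/2$, so there are at most $\ell$ steps. Each uses at most $\ell^{s-j-1}$ queries. ∎

An attempt runs the level-$0$ duel $(0,F,F)$, or does nothing if $F$ is empty. If it ends without an alarm, then $x^\circ\notin F$, and we output $c$.

*Error.* The error is at most $\rho+\gamma\le(1+5\gamma)\sqrt{d/(2\ln T)}$.

*Queries.* We have $t=O_\gamma(\sqrt{\log d})$ by (2), and $\ln n=O_\gamma(d\log d)$. So (3) gives, for large $d$,
$$
\ell\le1+16\,t\,e^{t^2/2}\ln n\le d^2e^{t^2/2}=T^{1/s}/d^2 .
$$
All attempts together use at most $(2d+1)\ell^s\le T$ queries.

*Memory.* We store $c$, the current depth, and, for each active duel, one bit per completed step saying which of its two sets was reduced. A duel and its bits determine its current sets $A',B'$. They therefore determine its pending query or the active duel at the next level. Starting from $(0,F,F)$, the whole configuration can be recomputed. The total is $O(s\ell+d\log d)=d^{O(1/\gamma)}$ bits.

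#### 5.3.2 Lower bound

Put $R=\sqrt{(d-1)/(2\ln T)}$. In our range $1<R\le\sqrt d$, so we may write $R=1/\cos\alpha$. Then
$$
\sin^{d-1}\alpha=(1-R^{-2})^{(d-1)/2}<e^{-(d-1)/(2R^2)}=1/T .
$$
By Lemma 8, the error is at least $R$, which is at least $(1-\varepsilon)\sqrt{d/(2\ln T)}$ for large $d$. ∎

### 5.4 Proof of Main Theorem 3

Put $m=M+1$, $\rho=1/\cos\alpha$ and $q=d(\sin\alpha)^{2(d-3)}$. We must show that if $2mTq\le1$, then a reconstructor with fixed queries $v_1,\dots,v_T$ has error at least $\rho$.

Draw $z_1,\dots,z_{2m}$ independently and uniformly from the sphere of radius $\rho$. Call a pair $\{i,j\}$ *bad* if $|\langle v_t,z_i\rangle|+|\langle v_t,z_j\rangle|>2$ for some $t$. By Lemma 16(b), the expected number of bad pairs is at most $2m^2Tq\le m$.

Fix an outcome with at most $m$ bad pairs, and delete one point from each. At least $m$ points remain, and Lemma 7 gives error at least $\rho$.

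For the last assertion, take $\rho^2=(d-3)/\ln(2dmT)\le d$. If $\rho\le1$, the claim follows from Main Theorem 1(2). Otherwise
$$
(\sin\alpha)^{2(d-3)}=(1-\rho^{-2})^{d-3}\le\frac1{2dmT},
$$
so the argument above applies. ∎

### 5.5 Proof of Corollary 4

*Item 1.* Hoeffding's inequality and a union bound, applied to $m$ random vectors in $\{\pm d^{-1/2}\}^d$, give $\mu_d(m)\le2\sqrt{(\ln m)/d}$. Hence $\kappa_d(M+1)\to\sqrt2$, and Main Theorem 1(2) gives the lower bound. For the upper bound, apply Theorem 15(1) below with $\varepsilon\ge1/d$ tending to $0$ so slowly that $(C/\varepsilon)^{3d}\le T$.

*Item 2.* Fix $\varepsilon$ and let $m=\lfloor(3/\varepsilon)^d\rfloor+1$. By comparing volumes, two of any $m$ unit vectors are within distance $\varepsilon$. So $\mu_d(m)\ge1-\varepsilon^2/2$ and $\kappa_d(m)\le1+\varepsilon$. For large $d$, Main Theorem 1(1) gives error at most $1+2\varepsilon$. The error is always at least $1$, by part (2).

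*Polynomial memory.* The Welch bound gives $\mu_d(2d)\ge1/\sqrt{2d}$. Main Theorem 1(1) with $m=2d$ and $\varepsilon=1/d$ then yields error $\sqrt2-\Omega(d^{-1/2})$ with $O(d^3\log^2d)$ bits.

For the converse we use the construction of DeVore (2007). Choose a prime $q\in[\sqrt d/2,\sqrt d]$, and take the normalized indicator vectors of the graphs of all polynomials of degree at most $2k$ over $\mathbb F_q$. For large $d$, these are $q^{2k+1}>d^k$ unit vectors in $\mathbb R^{q^2}$ with pairwise inner products in $[0,2k/q]$. Thus $\mu_d(d^k+1)\le4k/\sqrt d$, and Main Theorem 1(2) applies. ∎

## 6 Proper reconstruction

A proper reconstructor cannot have error below $\sqrt{2d/(d+1)}$, as the midpoint adversary for a regular simplex shows (Filmus et al., 2026). It can approach this value with little memory.

**Theorem 15 (Proper reconstruction with small memory).** *Let $0<\varepsilon\le\frac12$. With $(C/\varepsilon)^{3d}$ nonadaptive queries, a proper reconstructor can achieve*

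1. *error $\sqrt2+\varepsilon$ with $O(d\log(d/\varepsilon))$ bits;*
2. *error $\sqrt{2d/(d+1)}+\varepsilon$ with $O(d^5\log^2(1/\varepsilon))$ bits.*

For fixed $\varepsilon$, the first memory bound is optimal up to a constant factor. Indeed, covering $B(0,\sqrt d)$ by balls of bounded radius takes $2^{\Omega(d\log d)}$ balls.

*Proof.* Use the setting of Section 5.1 with $\eta=\varepsilon/6$.

*Item 1.* We shrink a ball by moving its center toward a far point, as in Bădoiu and Clarkson (2003). Put $R_0=D/\sqrt2+\eta$. Maintain $a\in B(c,4)$ and $R\le4$ with $\|x^\circ-a\|\le R$, starting from $a=c$ and $R=4$.

In each stage, test the points $y\in X$ with $R_0<\|y-a\|\le R$ in order of decreasing distance from $a$. If all are rejected, output $a$. The error is then at most $R_0+\eta\le\sqrt2+6\eta$.

Otherwise stop at the first accepted $y$, and put $L=\|y-a\|$. By Lemma 10, $\|x^\circ-a\|\le L$ and $\|x^\circ-y\|\le D$. Let $\lambda=1-D^2/(2L^2)\in(0,1)$ and $a'=(1-\lambda)a+\lambda y$. Then
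$$
\|x^\circ-a'\|^2\le(1-\lambda)L^2+\lambda D^2-\lambda(1-\lambda)L^2=L^2-(\lambda L)^2 .
$$
Since $\lambda L\ge L-D/\sqrt2>\eta$ and $L\le4$, we get $\|x^\circ-a'\|\le R-\eta^2/8$. Replace $a$ by the point nearest to $a'$ in an $(\eta^2/16)$-net of $B(c,4)$, and decrease $R$ by $\eta^2/16$. This preserves the invariant.

There are at most $64/\eta^2$ stages, each with at most $n$ tests. Beyond the memory of Section 5.1, we store only $a$, the stage number and the current $y$.

*Item 2.* Let $J=\sqrt{d/(2d+2)}$. Jung's theorem says that a set of diameter at most $D$ lies in a ball of radius $JD$. Let $\mathcal W$ consist of the subsets of $X$ of size at most $d+1$ that lie in no such ball.

We claim that among any $W_0,\dots,W_d\in\mathcal W$, two clash. This is a colorful form of Jung's theorem due to Akopyan (2013). It follows from Lovász's colorful Helly theorem (see Bárány, 1982): given $d+1$ finite families of convex sets in $\mathbb R^d$, if every choice of one set from each family has a common point, then some family has a common point.

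Indeed, suppose no two clash, and consider the families $\{B(x,JD):x\in W_i\}$. Every choice of one point from each $W_i$ has diameter at most $D$, so the corresponding balls meet by Jung's theorem. Hence all the balls of some family meet, contradicting $W_i\in\mathcal W$.

Apply Lemma 11 with $m=k=d+1$. By Helly's theorem, the resulting set $A$ lies in a ball of radius $JD$, and we output its center. The error is at most $JD+\eta\le2J+\varepsilon$. The memory is $O(d^3\log^2n)=O(d^5\log^2(1/\varepsilon))$. ∎

## 7 Open directions

For improper reconstruction, polynomial memory costs a factor arbitrarily close to $1$ when $T$ is superpolynomial and subexponential. It costs a factor $\sqrt2$ when $T=2^{\omega(d)}$. We do not know how this factor grows with $c$ when $T=2^{cd}$. In particular, can an adaptive reconstructor use essentially the packing number of bits and the covering number of queries at the same time?

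For proper reconstruction, nearly linear memory reaches $\sqrt2+\varepsilon$, while our algorithm for Jung's constant uses about $d^5$ bits. We do not know whether a proper reconstructor needs nearly quadratic memory to go below $\sqrt2$.

## Appendix A. Pulling a spread set

We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.6). If $Q$ is $1$-Lipschitz and $g\sim\mathcal N(0,I_d)$, then for $a\ge0$ each of the events $Q(g)\ge\mathbb EQ+a$ and $Q(g)\le\mathbb EQ-a$ has probability at most $e^{-a^2/2}$.

*Proof of Lemma 13.* Write $\bar x=x/\|x\|$ and $\tau=4/\rho$. Let $Y(g)$ be the fraction of $x\in A$ with $\langle g,\bar x\rangle\ge t$, so that $\mathbb EY=p$.

**Step 1: Second moment.** The quantity $\mathbb EY^2$ is the average, over $(x,y)\in A^2$, of the probability that both $\langle g,\bar x\rangle$ and $\langle g,\bar y\rangle$ are at least $t$.

If $\langle\bar x,\bar y\rangle\ge\tau$, then $\langle\bar x,y\rangle\ge4$. Since $A$ is spread, such pairs form at most a $p$ fraction of $A^2$. Together they contribute at most $p^2$.

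For every other pair, $\langle g,\bar x+\bar y\rangle$ has variance at most $2(1+\tau)$. It reaches $2t$ with probability at most $e^{-t^2/(1+\tau)}\le e^{-t^2+\tau t^2}$. By (3),
$$
\mathbb EY^2\le p^2+16t^2e^{\tau t^2}p^2\le17t^2e^{\tau t^2}p^2 .
$$
The Paley–Zygmund inequality now gives
$$
\Pr[Y\ge p/2]\ge\frac{e^{-\tau t^2}}{68t^2}. \tag{4}
$$

**Step 2: Amplification.** Let $Q(g)$ be the $\lceil p|A|/2\rceil$-th largest of the numbers $\langle g,\bar x\rangle$, $x\in A$. This function is $1$-Lipschitz, and $Q\ge t$ exactly when $Y\ge p/2$. Comparing (4) with the upper tail bound gives
$$
\mathbb EQ\ge t-\sqrt{2\tau t^2+2\ln(68t^2)} .
$$
By the lower tail bound, with probability at least $1-e^{-9/2}>0.98$,
$$
Q(g)\ge t-\sqrt{8t^2/\rho+2\ln(68t^2)}-3\ge(1-\gamma)t,
$$
provided $t$ and $\rho$ are large in terms of $\gamma$. On this event, at least a $p/2$ fraction of $A$ has $\langle g,x\rangle\ge(1-\gamma)t\|x\|\ge\theta$. ∎

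## Appendix B. Caps on the sphere

**Lemma 16.** *Let $u,u'$ be independent and uniform on $S^{d-1}$, let $v$ be a unit vector, and let $0<\alpha<\pi/2$.*

*(a) $\Pr\bigl[|\langle u,v\rangle|>\cos\alpha\bigr]\le\sin^{d-1}\alpha$.*

*(b) If $d\ge3$, then $\Pr\bigl[|\langle u,v\rangle|+|\langle u',v\rangle|>2\cos\alpha\bigr]\le d\,(\sin\alpha)^{2(d-3)}$.*

*Proof.* (a) The probability equals
$$
\int_0^\alpha\sin^{d-2}\psi\,d\psi\ \Big/\int_0^{\pi/2}\sin^{d-2}\varphi\,d\varphi .
$$
Substitute $\sin\psi=\sin\alpha\sin\varphi$ in the numerator. Since $\psi\le\varphi$, we have $d\psi=\sin\alpha\,\frac{\cos\varphi}{\cos\psi}\,d\varphi\le\sin\alpha\,d\varphi$, and the bound follows.

(b) The variable $\xi=\langle u,v\rangle$ has density $a_d(1-\xi^2)^{(d-3)/2}$ on $[-1,1]$, where
$$
a_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac d{2\pi}} .
$$
If $|\xi|+|\xi'|>2\cos\alpha$, then
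$$
(1-\xi^2)(1-\xi'^2)\le\Bigl(1-\frac{\xi^2+\xi'^2}2\Bigr)^2\le\sin^4\alpha .
$$
On this event the joint density is thus at most $\frac d{2\pi}(\sin\alpha)^{2(d-3)}$. The event has area at most $4$, which gives the claim. ∎
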